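# A GLOBAL CONVERGENCE THEOREM FOR THE METHOD OF TANGENT HYPERBOLAS ON CHANDRASEKHAR'S EQUATION AND RELATED QUADRATIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the method of tangent hyperbolas (Halley) for Chandrasekhar's equation, with any real albedo and any real continuous free term. Whenever a real continuous solution exists, the method converges uniformly to a solution from every point of an explicit open set. This set contains 0, and the derivative is singular on its whole boundary. The proof rests on a theorem for order-convex quadratic operators: under a positivity condition and a boundary condition on the derivative, the Newton points attached to the Halley iterates decrease. Within the Chebyshev–Halley family, this theorem holds exactly for $1/2\le\alpha<3/2$. It also extends to Halley's method the global Newton theorems of Kleinman, for continuous-time Riccati equations with a stabilizing start, and of Wilson, for the factorization of nonnegative cosine polynomials.

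**AMS Subject Classification:** 65J15, 47J25, 45G10, 15A24.

**Key Words and Phrases:** method of tangent hyperbolas, global convergence, ordered Banach space, H-equation, Riccati equation.

## 1. Introduction

Let $F:E_1\to E_2$ be a quadratic operator between real Banach spaces, that is, one whose second Fréchet derivative is constant. We want to solve

$$F(x)=0 \tag{1}$$

by the method of tangent hyperbolas

$$x_{n+1}=x_n-\Big[F'(x_n)-\tfrac12F''(x_n)F'(x_n)^{-1}F(x_n)\Big]^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

Argyros [1] illustrates his semilocal theorem for (2) on the equation

$$x(s)=y(s)+\lambda x(s)\,(Qx)(s),\qquad (Qx)(s)=\int_0^1q(s,t)x(t)\,dt, \tag{3}$$

where the albedo $\lambda$ is real, $y\in C[0,1]$, and

$$0<q(s,t)<1,\qquad q(s,t)+q(t,s)=1\qquad(0<s,t\le1). \tag{4}$$

He takes Chandrasekhar's kernel $q(s,t)=s/(s+t)$, regarding this as no loss of generality, and treats the case $y=x_0=1$, $\lambda=1/4$. This suggests a question. For which $\lambda$ and $y$ does (2) actually solve (3), and does the kernel matter?

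We show that for Chandrasekhar's kernel the method succeeds, from $x_0=0$ and from a large explicit set of other points, **whenever a real continuous solution exists** (Theorem 3). For $y=x_0=1$ this is the whole half-line $\lambda\le1/2$.

The semilocal theorems for (2), such as those in [1], [2], [13], require a small initial correction. Global results are known for scalar equations [6]. For Newton's method on convex operators there is a global theory, due to Vandergraft [14], Kleinman [11] and Wilson [15] and developed in [5], [12]. It uses the fact that $F(x_n)\ge0$ after the first step, which fails for (2).

Higher-order methods have also been applied to Riccati equations [7], [8], [10]. Guo [8] proves monotone convergence of Chebyshev-type methods for M-matrix equations from suitable starting points. Gravell, Shames and Summers [7] prove local cubic convergence of the midpoint method, which coincides with (2) on quadratic operators, for the discrete-time equation. That equation is not quadratic and is not treated here.

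We know of no analogue of the theorems of Kleinman and Wilson for (2). Theorem 2 provides one, and its main new ingredient is identity (9). We end with applications to these two problems and with an example showing that the choice of kernel in (3) does matter.

## 2. Convergence Analysis

For quadratic operators the standard semilocal result takes the following form [1, Theorem 1], [13, Theorem 5]. It is not used in our proofs.

**Theorem 1.** *If $F'(x_0)$ is invertible and $2\|F'(x_0)^{-1}F''\|\,\|F'(x_0)^{-1}F(x_0)\|<1$, then (2) is well defined and converges to a solution of (1).*

**Example 1.** Let $F(x)=x-\lambda xQx-1$ on $C[0,1]$, with $q(s,t)=s/(s+t)$ and $x_0=0$. Then $F'(0)=I$, $\|F(0)\|=1$ and $\|F''\|\ge2|\lambda|\ln2$. So Theorem 1 gives no information once $|\lambda|\ge1/(4\ln2)=0.3606\ldots$. The exact range of convergence is found in Remark 3.

Put $B=\frac12F''$ and write $B(h)=B(h,h)$. Then

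$$F(x+h)=F(x)+F'(x)h+B(h),\qquad F'(x+h)=F'(x)+2B(h,\cdot). \tag{5}$$

The linearization of $F$ at $\xi$ is

$$L_\xi(\eta)=F(\xi)+F'(\xi)(\eta-\xi)=F(\eta)-B(\eta-\xi). \tag{6}$$

We treat the whole Chebyshev–Halley family [9], with real parameter $\alpha$. For quadratic $F$ it reads

$$\begin{aligned}h_n&=-F'(x_n)^{-1}F(x_n),& w_n&=x_n+h_n,& v_n&=x_n+\alpha h_n,\\ p_n&=F'(v_n)^{-1}B(h_n),& x_{n+1}&=w_n-p_n.\end{aligned} \tag{7}$$

We call $w_n$ the Newton point of $x_n$. For $\alpha=1/2$, the operator $F'(v_n)$ is the bracket in (2), and $F'(v_n)(h_n-p_n)=-F(x_n)$. In this case (7) is therefore the method (2).

Let $E_1,E_2$ be ordered by closed convex cones $K_1,K_2$, not necessarily pointed, and let $D\subseteq E_1$ be open. We use three hypotheses:

- **(a)** $B(h)\ge0$ for all $h\in E_1$.
- **(b)** For $x\in D$, the operator $F'(x)$ is invertible and $F'(x)^{-1}K_2\subseteq K_1$.
- **(c)** For each $\xi\in\partial D$ there is a nonzero $\ell\in E_2^*$, nonnegative on $K_2$, such that $\ell F'(\xi)=0$ and $\ell F(\xi)\le0$.

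The first of our two lemmas abstracts the eigenvector argument used for Newton's method in [5], [12].

**Lemma 1.** *Assume (a)–(c) and let $x\in D$. If $L_\xi(\eta)\ge\kappa B(\xi-x)$ for some $\eta\in E_1$ and $\kappa>0$, then $\xi\notin\partial D$.*

**Proof.** Suppose that $\xi\in\partial D$, and take $\ell$ from (c). Then

$$\kappa\,\ell B(\xi-x)\le\ell L_\xi(\eta)=\ell F(\xi)\le0.$$

By (a), the symmetric form $\ell B$ is positive semidefinite, so the Cauchy–Schwarz inequality gives $\ell B(\xi-x,\cdot)=0$. By (5), $\ell F'(x)=\ell F'(\xi)=0$. This is impossible, because $F'(x)$ is onto and $\ell\ne0$. ∎

**Lemma 2.** *Let $F'(x)h=-F(x)$ and $w=x+h$. For every real $t$,*

$$L_{x+th}(w)=t(2-t)B(h). \tag{8}$$

*If also $F'(x+\alpha h)p=B(h)$, then*

$$L_{w-tp}\big(w-\tfrac23tp\big)=\frac{3-2\alpha}{6}B(h-tp)+\frac{2\alpha-1}{6}B(h+tp)+\frac23(1-t)B(h). \tag{9}$$

**Proof.** By (5), $F(w)=B(h)$. Hence $L_{x+th}(w)=B(h)-(1-t)^2B(h)$, which is (8).

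Again by (5), $F'(w)p=B(h)+2(1-\alpha)B(h,p)$. By (6), the left side of (9) equals

$$F(w)-\tfrac23tF'(w)p+\big(\tfrac49-\tfrac19\big)t^2B(p)=\big(1-\tfrac23t\big)B(h)-\tfrac43t(1-\alpha)B(h,p)+\tfrac13t^2B(p).$$

Expanding the right side of (9) gives the same expression. ∎

**Remark 1.** If (a) holds and $F(z)\le0$ for some $z$, then the last requirement in (c) follows from the others, since $\ell F(\xi)=\ell F(z)-\ell B(z-\xi)\le0$.

The cone $K_1$ is called *regular* if every decreasing sequence with a lower bound converges in norm. Every closed pointed convex cone in a finite-dimensional space is regular.

**Theorem 2.** *Let $F$ be quadratic and assume (a)–(c). Let $1/2\le\alpha<3/2$ and let $x_0$ be any point of $D$. Then:*

*(i) Iteration (7) is well defined, the points $x_n,v_n,w_n$ lie in $D$, and*

$$w_{n+1}\le w_n-\tfrac23p_n\le w_n\qquad(n\ge0). \tag{10}$$

*(ii) If $F(z)\le0$, then $z\le w_n$ for all $n$.*

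*(iii) If $K_1$ is regular and $F(z)\le0$ for some $z$, then $x_n$ converges to a solution of (1), which is the greatest element of $\{z:F(z)\le0\}$.*

*(iv) For every solution $x^*$ of (1),*

$$-\tfrac13(w_n-x^*)\le x_{n+1}-x^*\le w_n-x^*. \tag{11}$$

*If moreover $x_n\to x^*\in D$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^3)$.*

**Proof.** (i) Suppose that $x=x_n\in D$, and omit the index $n$. For $0<t<2$, identity (8) reads

$$L_{x+th}(w)=\frac{2-t}{t}B(th).$$

By Lemma 1, the segment $\{x+th:0\le t<2\}$ does not meet $\partial D$. It starts in $D$, so it lies in $D$. (For Riccati equations this step is known from [3].) In particular $v,w\in D$. Thus $p$ is defined, and $p\ge0$ by (a) and (b).

Now let $0\le t\le1$. All three terms on the right of (9) are nonnegative, and $(w-tp)-x=h-tp$. Lemma 1 with $\kappa=(3-2\alpha)/6$ shows that the segment from $w$ to $w-p$ does not meet $\partial D$. Hence $x_{n+1}\in D$.

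Since $L_{x_{n+1}}(w_{n+1})=0$, identity (9) with $t=1$ gives

$$F'(x_{n+1})\big(w-\tfrac23p-w_{n+1}\big)=L_{x_{n+1}}\big(w-\tfrac23p\big)\ge0.$$

Now (b) yields (10).

(ii) This follows from (b) and

$$F'(x_n)(w_n-z)=-L_{x_n}(z)=B(z-x_n)-F(z)\ge0. \tag{12}$$

(iii) The sequence $w_0,\ w_0-\frac23p_0,\ w_1,\ w_1-\frac23p_1,\dots$ is decreasing and bounded below, so it has a limit $x^*$. Therefore $p_n\to0$, then $x_{n+1}=w_n-p_n\to x^*$, and then $h_n=w_n-x_n\to0$. From $F(w_n)=B(h_n)$ we get $F(x^*)=0$. By (ii) and the closedness of $K_1$, we have $x^*\ge z$ whenever $F(z)\le0$.

(iv) The upper bound in (11) says that $p_n\ge0$. Put $e=x_n-x^*$, $g=w_n-x^*$ and $e_+=x_{n+1}-x^*$, so that $h_n=g-e$ and $e_+=g-p_n$. By (12), $F'(x_n)g=B(e)$. Hence

$$F'(v_n)g=B(e)+2\alpha B(g-e,g),\qquad F'(v_n)e_+=(2\alpha-1)B(g)+2(1-\alpha)B(e,g). \tag{13}$$

It follows that

$$F'(v_n)(g+3e_+)=B\big(e+(3-4\alpha)g\big)+4(2\alpha-1)(3-2\alpha)B(g)\ge0,$$

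and (b) gives the lower bound.

If $x_n\to x^*\in D$, then $\|g\|=O(\|e\|^2)$ and $v_n\to x^*$. So (13) gives $\|e_+\|=O(\|e\|^3)$. ∎

**Remark 2.** The range of $\alpha$ in Theorem 2 is exact, and Halley's method is its left endpoint. Take $F(x)=x^2-1$ on $\mathbf R$ and $D=(0,\infty)$. Then (a)–(c) hold, and

$$x_1=\frac{(3-2\alpha)x_0^4+6x_0^2+2\alpha-1}{4x_0\big((2-\alpha)x_0^2+\alpha\big)}.$$

If $\alpha<1/2$ or $\alpha>3/2$, the numerator has a positive zero. From that point the first or the second step is undefined. For $\alpha=3/2$, take $F(a,b)=(a^2,b^2-1)$, $D=(0,\infty)^2$ and $x_0=(1,2)$. Then $x_1=(0,13/14)$ is not a solution, and $F'(x_1)$ is singular.

The constant $1/3$ in (11) is attained for $\alpha=1/2$, $F(x)=x^2-1$ and $x_0=1/3$, where $w_0=5/3$ and $x_1=7/9$. Here also $F(x_1)<0$.

We turn to equation (3) with $q(s,t)=s/(s+t)$. Let $E_1=E_2$ be the real space $C[0,1]$, and let $F(x)=x-\lambda xQx-y$. The operator $Q$ is compact, because $s\mapsto q(s,\cdot)$ is continuous from $[0,1]$ into $L^1[0,1]$.

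On the compact set $\Pi=\{\operatorname{Re}\zeta\ge0\}\cup\{\infty\}$ define

$$\hat h(\zeta)=-\lambda\int_0^1\frac{\zeta}{\zeta+t}\,h(t)\,dt,\qquad u_x=1+\hat x.$$

Since $|\zeta/(\zeta+t)|\le1$, the function $\hat h$ is continuous on $\Pi$, holomorphic in its interior, and bounded by $|\lambda|\,\|h\|$. It is real on $[0,\infty]$, and $\hat h(0)=0$. On $[0,1]$ we have

$$F(x)=xu_x-y,\qquad F'(x)h=hu_x+x\hat h,\qquad B(h)=h\hat h. \tag{14}$$

For $\omega\in\mathbf R\cup\{\infty\}$ put $\ell_\omega(f)=2\operatorname{Re}\hat f(i\omega)$ and

$$T(\omega)=1+\ell_\omega(y)=1-2\lambda\int_0^1\frac{\omega^2}{\omega^2+t^2}\,y(t)\,dt.$$

Finally, set

$$D=\{x:\ u_x\text{ has no zero in }\Pi\}, \tag{15}$$

$$K_1=\{h:\ \hat h\ge0\text{ on }[0,1]\},\qquad K_2=\{f:\ \ell_\omega(f)\ge0\text{ for all }\omega\}.$$

The set $D$ is open and contains $0$. If $x\in D$, then $u_x>0$ on $[0,1]$, because $u_x(0)=1$.

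The function $T$, its factorization and its role in solvability belong to the classical theory of the H-equation [4]. We use them to verify (a)–(c).

**Lemma 3.** *For all $x$, $h$ and $\omega$,*

$$\ell_\omega B(h)=|\hat h(i\omega)|^2,\qquad \ell_\omega F(x)=|u_x(i\omega)|^2-T(\omega),\qquad \ell_\omega F'(x)h=2\operatorname{Re}\big(\overline{u_x(i\omega)}\,\hat h(i\omega)\big). \tag{16}$$

*Conditions (a) and (b) hold. If $\xi\in\partial D$, then $u_\xi(i\omega)=0$ for some $\omega$. If $T\ge0$, then (c) holds.*

**Proof.** We have

$$\frac{s}{s+t}\cdot\frac{\omega^2}{\omega^2+s^2}+\frac{t}{s+t}\cdot\frac{\omega^2}{\omega^2+t^2}=\frac{\omega^2(\omega^2+st)}{(\omega^2+s^2)(\omega^2+t^2)}=\operatorname{Re}\frac{\omega^2}{(s+i\omega)(t-i\omega)}.$$

Multiply by $\lambda^2h(s)h(t)$ and integrate over the unit square. This gives the first identity in (16), and hence (a). The second identity follows from $F(x)=x+B(x)-y$, and the third by differentiation.

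Let $x\in D$ and $f=F'(x)h$. By (16), the function $\varphi=\hat h/u_x$ satisfies

$$2\operatorname{Re}\varphi(i\omega)=\ell_\omega(f)/|u_x(i\omega)|^2.$$

If $f\in K_2$, the minimum principle gives $\operatorname{Re}\varphi\ge0$ on $\Pi$, so $h\in K_1$. If $f=0$, the same argument applied to $\pm h$ gives $\hat h=0$ on $[0,1]$, and then $h=0$ by (14). Thus $F'(x)$ is injective. It is the sum of an invertible multiplication operator and a compact operator, so it is invertible. This proves (b).

If $\xi\in\partial D$, then $u_\xi$ has a zero in $\Pi$ and is a uniform limit of zero-free functions. It is not identically zero, since $u_\xi(0)=1$. By Hurwitz's theorem the zero is a boundary point $i\omega$, possibly $\infty$. Then $\ell_\omega(\xi)=-2$, so $\ell_\omega\neq0$. By (16), $\ell_\omega F'(\xi)=0$ and $\ell_\omega F(\xi)=-T(\omega)$. This gives (c) when $T\ge0$. ∎

The cone $K_1$ controls only $\hat h$, not $h$ itself. We therefore replace Theorem 2(iii) by a direct argument.

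**Theorem 3.** *Let $q(s,t)=s/(s+t)$, let $\lambda$ be real, and let $y\in C[0,1]$ be real. Fix $\alpha\in[1/2,3/2)$, for instance $\alpha=1/2$. The following are equivalent:*

- *(A) Equation (3) has a real continuous solution.*
- *(B) $T(\omega)\ge0$ for all $\omega$.*
- *(C) For every $x_0$ in the set (15), iteration (7) is well defined and converges uniformly to a solution of (3).*

*In this case the limit $x^*$ does not depend on $x_0\in D$, and $u_z\le u_{x^*}$ on $[0,1]$ for every real continuous solution $z$. If $T>0$ on $\mathbf R\cup\{\infty\}$, the convergence is at least cubic.*

**Proof.** (C) implies (A) because $0\in D$, and (A) implies (B) by (16). Assume (B). By Lemma 3, parts (i), (ii) and (iv) of Theorem 2 apply.

*Step 1: a lower bound for $u_{x_n}$ and $u_{v_n}$.* For $0<s\le1$ let $d\mu_s=s\,d\omega/(\pi(s^2+\omega^2))$ be the Poisson measure. The function

$$\tau\mapsto T(1/\tau)=1-2\lambda\int_0^1\frac{y(t)}{1+t^2\tau^2}\,dt$$

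is real-analytic on $\mathbf R$ and tends to $1$ as $|\tau|\to\infty$. So its logarithm is locally integrable, and $T(1/\tau)\ge1/2$ outside some interval $[-R,R]$. In the variable $\tau$, the density of $\mu_s$ is $s/(\pi(1+s^2\tau^2))\le1/\pi$. Therefore

$$\int\ln T\,d\mu_s\ge-\ln2-\frac1\pi\int_{-R}^R|\ln T(1/\tau)|\,d\tau=:\ln\delta,$$

where $\delta\in(0,1)$ does not depend on $s$.

By (16) and $F'(x_n)h_n=-F(x_n)$, the real part of $u_{x_n+2h_n}/u_{x_n}$ at $i\omega$ equals $T(\omega)/|u_{x_n}(i\omega)|^2$. Apply Poisson's formula to this quotient, then Jensen's inequality, and then Poisson's formula to $\ln|u_{x_n}|$. This gives

$$\frac{u_{x_n+2h_n}(s)}{u_{x_n}(s)}=\int\frac{T(\omega)}{|u_{x_n}(i\omega)|^2}\,d\mu_s\ge\frac{\delta}{u_{x_n}(s)^2}.$$

Hence $u_{x_n}u_{x_n+2h_n}\ge\delta$ on $[0,1]$, the case $s=0$ being trivial.

Both factors are positive. By (10), their sum $2u_{w_n}$ is at most $2M$, where $M=\max_{[0,1]}u_{w_0}$. So both are at least $m=\delta/(2M)$. Taking convex combinations and the difference of the two factors, we find

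$$u_{x_n},\ u_{v_n},\ u_{w_n}\ge m,\qquad|\hat h_n|\le M\qquad\text{on }[0,1]. \tag{17}$$

*Step 2: summability.* On $[0,1]$ put $\Delta_n=u_{w_n}-u_{w_{n+1}}$ and $\varepsilon_n=|\hat h_n|+\hat p_n$. By (10) and (17), $0\le\hat p_n\le\frac32\Delta_n$ and $\sum_n\Delta_n\le M$. Since $\hat h_{n+1}=\hat p_n-\Delta_n$, we also have $|\hat h_{n+1}|\le\Delta_n$. Therefore

$$\sum_{n\ge0}\varepsilon_n(s)\le4M\qquad(0\le s\le1). \tag{18}$$

*Step 3: the iterates are bounded.* By (14), the equations defining $h_n$ and $p_n$ are

$$w_nu_{x_n}=y-x_n\hat h_n,\qquad p_nu_{v_n}=h_n\hat h_n-v_n\hat p_n. \tag{19}$$

Here $h_n=w_n-x_n$ and $v_n=(1-\alpha)x_n+\alpha w_n$. So at each point of $[0,1]$,

$$m|w_n|\le\|y\|+\varepsilon_n|x_n|,\qquad m|p_n|\le3\varepsilon_n\big(|x_n|+|w_n|\big).$$

Since $\varepsilon_n\le4M$, there is a constant $C\ge\|x_0\|$, independent of $n$ and $s$, such that $|x_{n+1}|\le C(1+\varepsilon_n|x_n|)$. Induction and (18) give

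$$|x_n(s)|\le C\prod_{j<n}\big(1+C\varepsilon_j(s)\big)\le Ce^{4CM}.$$

Thus all five sequences in (7) are bounded in $C[0,1]$.

*Step 4: the limit.* At each point of $[0,1]$, the values $\hat h_n$ and $\hat p_n$ tend to $0$ by (18), and $u_{w_n}$ decreases to a limit $U\ge m$. By Step 3 and the compactness of $Q$, these three sequences are relatively compact in $C[0,1]$. Their convergence is therefore uniform, and $u_{x_n}=u_{w_n}-\hat h_n\to U$ uniformly as well.

Now (17) and (19) show that $w_n\to y/U$ and $p_n\to0$ uniformly. So $x_n\to x^*:=y/U$ uniformly, $U=u_{x^*}$, and $F(x^*)=0$. This proves (C).

By Theorem 2(ii), $u_z\le u_{x^*}$ on $[0,1]$ for every solution $z$. The limits from two starting points therefore have the same $U$, and so they coincide.

Finally, suppose that $T>0$. By (16), $u_{x^*}$ has no zero on the boundary of $\Pi$. Since $x^*\in\overline D$, Lemma 3 gives $x^*\in D$, and Theorem 2(iv) gives the cubic rate. ∎

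**Remark 3.** If $y\ge0$, condition (B) says that $\lambda\int_0^1y\le1/2$, and $T>0$ when this inequality is strict. Also, $0\le\operatorname{Re}(\zeta/(\zeta+t))\le1$ on $\Pi$. Hence $D$ contains every $x_0\ge0$ with $\lambda\int_0^1x_0<1$, and for $\lambda\le0$ it contains all nonnegative functions.

In Example 1, and in the setting $y=x_0=1$ of [1], method (2) therefore converges to a solution if and only if $\lambda\le1/2$. The limit is the smallest positive solution, and the convergence is at least cubic for every $\lambda<1/2$.

**Example 2 (Riccati equations).** On the Hermitian matrices of a fixed size, with the semidefinite order, let

$$F(X)=XGX-A^*X-XA-H,\qquad G\ge0,\quad H=H^*.$$

Assume that $F(Z)\le0$ for some Hermitian $Z$. If $H\ge0$, one can take $Z=0$. Let $D$ consist of those $X$ for which all eigenvalues of $A_X=A-GX$ have negative real part.

Here $B(N)=NGN\ge0$, which is (a). Moreover $F'(X)N=-A_X^*N-NA_X$, so for $X\in D$

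$$F'(X)^{-1}W=\int_0^\infty e^{tA_X^*}We^{tA_X}\,dt,$$

which gives (b). If $X\in\partial D$, then $A_Xr=i\omega r$ for some real $\omega$ and some vector $r\ne0$. By Remark 1, the functional $\ell(W)=r^*Wr$ satisfies (c).

By Theorem 2, *from every stabilizing Hermitian $X_0$, Halley's method is well defined, has only stabilizing iterates, and converges to the maximal Hermitian solution*. The convergence is at least cubic if that solution is stabilizing. These are the same hypotheses as in the global theorem for Newton's method [12, Chapter 9].

**Example 3 (spectral factorization).** Let $P\not\equiv0$ be a nonnegative cosine polynomial of degree at most $k$. Let $E_1$ and $E_2$ be the real polynomials and the real cosine polynomials of degree at most $k$, and put $F(u)=|u(e^{i\theta})|^2-P(\theta)$. Order $E_1$ by values on $[-1,1]$ and $E_2$ pointwise. Let $D$ consist of those $u$ with $u(0)>0$ and no zero in the closed unit disc.

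Condition (a) is clear, and $F(0)\le0$. For $u\in D$ we have $F'(u)h=2|u|^2\operatorname{Re}(h/u)$ on the circle. So (b) follows from the minimum principle and $\dim E_1=\dim E_2$. By Hurwitz's theorem, every $u\in\partial D$ vanishes at a point of the circle, and evaluation at that point gives (c).

Thus *from every $u_0\in D$, Halley's method converges to the factor $u$ with $|u|^2=P$, $u(0)>0$ and no zero in the open disc*. This is the counterpart for (2) of Wilson's theorem [15].

**Example 4 (the kernel matters).** In (3) take

$$q(s,t)=\tfrac12+\tfrac9{20}\sin2\pi(s-t),\qquad\lambda=-10,\qquad y(s)=1000(1+\cos2\pi s)^2,\qquad x_0=1.$$

This kernel satisfies (4). The equation has a nonnegative solution, by Schauder's theorem applied to $x\mapsto y/(1+10Qx)$ on $\{0\le x\le y\}$.

The operator $Q$ has rank three. With $e_k(s)=e^{2\pi iks}$,

$$Qe_0=\tfrac12e_0,\qquad Qe_{\pm1}=\mp\tfrac{9i}{40}e_{\pm1},\qquad Qe_{\pm2}=0.$$

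So $F'(1)=6I+10Q$ is invertible, and $h_0=(6I+10Q)^{-1}(y-6)$. Since $y=1500+2000\cos2\pi s+500\cos4\pi s$, the point $v_0=1+h_0/2$ satisfies

$$1+10Qv_0=6+5Qh_0=\frac{3801}{11}+\frac{9000}{\sqrt{657}}\cos(2\pi s+\theta_0)$$

for some real $\theta_0$. Because $3801/11<346<9000/\sqrt{657}$, this function has a zero $s_0\in[0,1]$.

Take continuous functions $f_j$ of norm one whose supports shrink to $s_0$. Then

$$F'(v_0)f_j=(1+10Qv_0)f_j+10v_0Qf_j\to0.$$

So the bracket in (2) is not invertible, and the first step is undefined. With the same $\lambda$, $y$ and $x_0$, and with Chandrasekhar's kernel, the method converges at least cubically by Theorem 3 and Remark 3. Passing from (4) to $q(s,t)=s/(s+t)$ is therefore a real restriction.
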